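# One Loss Spike Lets Gradient Descent Reach the Nearly Minimax Rate of Nonparametric Regression in Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li proved that gradient descent (GD) on a wide two-layer ReLU network attains the regression risk $O(\varepsilon_n^2)$ after $\Theta(\varepsilon_n^{-2})$ steps, where $\varepsilon_n$ is the critical rate of the Neural Tangent Kernel (NTK) and $n$ is the sample size. We show that this polynomial stopping time is not intrinsic to the network. Let the covariates have an unknown smooth positive density on the unit sphere of $\mathbb R^d$, $d\ge6$. With the same architecture, initialization and loss, GD with three data-independent learning rates attains the risk $\varepsilon_n^2\,\mathrm{polylog}(n)$ in $O(\log n)$ steps. The same holds for clipped GD with a single drop of the learning rate. The first step is very large and causes a loss spike. The spike switches off almost every neuron and leaves the others active on caps whose radius is the optimal bandwidth. In contrast, every Krylov method based on the NTK, including GD with arbitrary step sizes, momentum and conjugate gradients, needs $n^{\Omega(1)}$ steps. The network is therefore exponentially faster than its own kernel, on the function class defined by that kernel.

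## I. Introduction

A guarantee for nonparametric regression by a trained network has two parts: the risk that is reached, and the number of steps needed to reach it. Hu et al. [3] and Kuzborskij and Szepesvári [4] asked how the stopping time of GD should be chosen. Yang and Li [1] answered this for a constant stable learning rate. For every bounded covariate distribution, their network has risk $O(\varepsilon_n^2)$ at time $\widehat T\asymp\varepsilon_n^{-2}$, as does kernel GD [2]. This time is at least of order $\sqrt n$. Other minimax guarantees in the NTK regime [5]–[7] also need polynomial time, because the network imitates a kernel whose relevant eigenvalues are polynomially small.

Networks in practice are often trained with large learning rates and gradient clipping, and they pass through loss spikes. We ask whether leaving the stable regime can shorten the stopping time by more than a polynomial factor, with essentially no statistical cost. We prove that it can. Two unstable steps turn the standard random network into a local smoother, and GD then converges geometrically down to the statistical error.

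Section II gives the setup, and Section III summarizes the results and earlier work. Sections IV and V state the algorithm and the theorems. Section VI and the appendices contain the proofs.

**Notations.** $\mathbb S$ is the unit sphere of $\mathbb R^d$ and $\nu$ its uniform probability measure. We put $D=d-1$, $q=D/2$ and $\tilde x=(x,1)$. A cap is the intersection of $\mathbb S$ with an open or closed half-space. $P_n$ denotes the sample average and $\|\cdot\|_Q$ the $L^2(Q)$ norm. For complex vectors, $z\cdot z'=\sum_k z_kz'_k$, without conjugation.

The constants $c,C>0$ depend only on the fixed parameters of Theorem V.1 and may change between lines. The symbol $\widetilde O$ hides a power of $\log n$. Throughout, $n$ is sufficiently large, and $o(1)$ tends to zero as $n\to\infty$, uniformly in all other variables.

## II. Problem Setup

### A. Two-Layer Neural Network

We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$. The covariates $x_i$ are i.i.d. with law $P=p\,\nu$. The noise variables $\xi_i$ are i.i.d., independent of the covariates, centered, and sub-Gaussian with variance proxy $\sigma_0^2$. As in [1], the network is

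$$f(W,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot\tilde x),\qquad \sigma(z)=\max\{z,0\}.$$

Only the $w_j$ are trained. The neurons are initialized in independent pairs, with $w_{2k-1}(0)=w_{2k}(0)\sim N(0,I_{d+1})$ and $a_{2k-1}=-a_{2k}\in\{\pm1\}$. The initial output is zero.

### B. Kernel and Target Function

On $\mathbb S$, the NTK of this network is

$$K(x,x')=\frac{1+x\cdot x'}{2\pi}\Big(\pi-\arccos\frac{1+x\cdot x'}2\Big).$$

Write $f=\sum_\ell f^{(\ell)}$ for the expansion in spherical harmonics. By Lemma C.1, the reproducing kernel Hilbert space $\mathcal H_K$ equals the Sobolev space $H^{d/2}$, with the equivalent squared norm $\sum_\ell(1+\ell)^d\|f^{(\ell)}\|_\nu^2$.

**Assumption II.1.** For some $B\ge1$, both $f^*$ and $p$ take values in $[1/B,B]$ and have $H^{d/2}$ norm at most $B$.

Positivity of $f^*$ is a normalization. If $\|f^*\|_{\mathcal H_K}\le\mu_0$, then $|f^*|\le\mu_0$. One adds $\mu_0+1$ to the responses and subtracts it from the prediction. Thus the whole target class of [1] is covered.

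Under Assumption II.1, the integral operator of $K$ on $L^2(P)$ has eigenvalues of order $k^{-d/(d-1)}$. (The exponent $(d+1)/d$ stated for the sphere in [1] belongs to full-dimensional densities; see Lemma C.1.) Hence [2]

$$\varepsilon_n^2\asymp n^{-d/(2d-1)},$$

which is the minimax rate over balls of $\mathcal H_K$ under Gaussian noise [8].

## III. Summary of Main Results

| Result | Covariates | Number of steps | Risk |
|---|---|---|---|
| Yang and Li [1] | any bounded law | $\Theta(\varepsilon_n^{-2})$ | $O(\varepsilon_n^2)$ |
| Smooth shallow [6] and deep ReLU [7] networks | capacity condition | polynomial in $n$ | minimax |
| Any Krylov method for the NTK (Theorem V.3) | uniform on $\mathbb S$ | at most $n^{1/(16d)}$ | at least $n^{-1/5}$, in sample |
| Theorem V.1 | smooth positive density on $\mathbb S$ | $O(\log n)$ | $\widetilde O(\varepsilon_n^2)$, in and out of sample |

**Stopping time.** Momentum reduces the stopping time of kernel GD to its square root [9]. Logarithmic iteration counts are known for kernel solvers that explicitly construct a preconditioner [10]. Here the count is logarithmic although the algorithm takes only gradient steps. To our knowledge, this is the first such guarantee for nonparametric regression by a GD-trained network.

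**Large learning rates.** The catapult mechanism was identified in [11]. Its links to sparse activations and negative biases appear in [12], [13]. Large steps are known to accelerate training under logistic-type losses [14], and a two-step catapult has been proved for a three-parameter ReLU classifier [15]. These works do not give nonparametric regression rates.

The closest mechanism is the "neural shattering" of Liang et al. [16]. They show that stable minima can use neurons localized at the boundary of the data, and that this harms generalization on the ball. On the sphere every point is a boundary point. We prove that GD creates such neurons and then uses them as a nearly optimal smoother.

**Feature learning.** A single large step is known to reveal low-dimensional structure of the target [17], [18]. Our targets have no such structure. The solvable model of [19] predicts that feature learning leaves the training-time exponent unchanged for targets in the kernel's own space. Theorems V.1 and V.3 show that this conclusion does not extend to unstable steps.

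**Scope.** Unlike [1], our theorem is not distribution-free, and it loses a logarithmic factor in the risk. It assumes $d\ge6$, and it prescribes the width instead of bounding it from below.

## IV. Training by Gradient Descent

Let $L(W)=\frac12P_n(f(W,\cdot)-y)^2$ and $f_t=f(W(t),\cdot)$. The active set of a weight $w$ is the cap $A(w)=\{x\in\mathbb S:w\cdot\tilde x\ge0\}$. The update $W(t+1)=W(t)-\eta_t\nabla L(W(t))$ reads

$$w_j(t+1)=w_j(t)-\frac{\eta_ta_j}{\sqrt m}\,P_n\big[(f_t-y)\,1_{A(w_j(t))}\,\tilde x\big].\tag{1}$$

We set

$$m=2\big\lceil n^{\frac{2d+6}{2d-1}}\big\rceil,\qquad h=m^{-\frac1{2d+6}},\qquad \eta=h^{-2d},\qquad T=\lfloor\log^2n\rfloor .$$

Then

$$n\asymp h^{-2D-1},\qquad \varepsilon_n^2\asymp h^d,\qquad \sqrt m=h^{-D-4},\qquad \eta/\sqrt m=h^{2-D}.$$

For a large constant $\Gamma$ and a small constant $\gamma$, the learning rates are

$$\eta_0=\eta,\qquad \eta_1=\Gamma,\qquad \eta_t=\gamma\eta\quad(t\ge2).\tag{2}$$

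## V. Main Results

**Theorem V.1.** Fix $d\ge6$, $B\ge1$, $\sigma_0>0$ and $\bar\Gamma\ge9B^3$. There is $\gamma_0>0$ such that the following holds for each fixed $\gamma\in(0,\gamma_0]$, all large $n$, and all $(f^*,p)$ satisfying Assumption II.1. With probability at least $1-n^{-1/4}$, simultaneously for all $\Gamma\in[9B^3,\bar\Gamma]$ and $2\le t\le T$, GD with the rates (2) satisfies

$$\|f_t-f^*\|_P^2+\|f_t-f^*\|_{P_n}^2\le Ce^{-ct}+\varepsilon_n^2(\log n)^C .\tag{3}$$

In particular, the risk is $\widetilde O(\varepsilon_n^2)$ after $O(\log n)$ steps. On the same event:

1. The first step causes a spike, $L(W(1))\asymp\eta^2$.
2. For $2\le t\le T$, all but $O(mh^2)$ neurons are inactive on the whole sphere. Each remaining neuron is active on a cap of radius at most $h\log n$.

Gradient clipping produces the short second step automatically.

**Corollary V.2.** Fix a threshold $\Theta\ge9B^4$ and replace $\nabla L$ by $\min\{1,\Theta/\|\nabla L\|_F\}\nabla L$. Use the learning rate $\eta$ for two steps and $\gamma\eta$ afterwards, where $\gamma$ is a sufficiently small constant. Then the conclusions of Theorem V.1 hold.

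For the comparison with the kernel, let $\mathbf K_n=(K(x_i,x_k)/n)_{i,k}$ and $\mathbf y=(y_i)_i$. After $t$ steps from zero, the fitted values of kernel GD lie in

$$\mathcal K_t=\mathrm{span}\{\mathbf K_n\mathbf y,\dots,\mathbf K_n^t\mathbf y\}.$$

This remains true with data-dependent step sizes, clipping, momentum or conjugate gradients.

**Theorem V.3.** Let $d\ge6$, $P=\nu$ and $t=\lfloor n^{1/(16d)}\rfloor$. There is a target $f^*$ satisfying Assumption II.1, with $B$ depending only on $d$, such that with probability $1-o(1)$,

$$\inf_{v\in\mathcal K_t}\|v-f^*\|_{P_n}^2\ge c\,t^{-2d-5}\ge n^{-1/5}.$$

Since $\varepsilon_n^2=o(n^{-1/2})$, these methods need more than $n^{1/(16d)}$ steps to approach the minimax rate.

## VI. Roadmap of Proofs

### A. Basic Definitions

**Local neurons.** The height of $w=(v,b)$ is $\mathrm{ht}(w)=|v|+b=\max_{x\in\mathbb S}w\cdot\tilde x$. A neuron of negative height is *dead*: it outputs zero on $\mathbb S$ and never moves again. For $\rho>0$ put

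$$h_\rho=h\rho^{1/(D-2)},\qquad \delta_\rho=\rho h_\rho^2=h^{2-D}h_\rho^D .$$

Write an initial weight as $w=(\rho\omega,\ s\delta_\rho-\rho)$, with center $\omega\in\mathbb S$. Then

$$w\cdot\tilde x=s\delta_\rho-\tfrac\rho2|x-\omega|^2 .$$

We call $w$ *local* if $h^3/2\le\rho\le\log n$ and $0<s\le S$. Here $S$ is a large constant chosen below. For local weights, $ch^2\le h_\rho\le h(\log n)^{1/3}$, because $D\ge5$.

Suppose $w$ is local and $|w'-w|\le C\delta_\rho$. Then

$$w'\cdot\tilde x\le w'\cdot\tilde\omega+C\delta_\rho|x-\omega|-\tfrac\rho2|x-\omega|^2,\tag{4}$$

so $A(w')$ lies within distance $O(h_\rho)$ of $\omega$. A coordinate of a uniform point on $\mathbb S$ has density proportional to $(1-u^2)^{q-1}$. Since $\delta_\rho=o(\rho)$, this gives, for $0\le e\le2\delta_\rho$,

$$\nu(A(w'))\le Ch_\rho^D\big(\mathrm{ht}(w')_+/\delta_\rho\big)^q,\qquad \nu\{|w'\cdot\tilde x|\le e\}\le Ch_\rho^D\,e/\delta_\rho .\tag{5}$$

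**Reference dynamics.** Let $g$ and $\bar p$ be the harmonic expansions of $f^*$ and $p$, truncated at degree $\bar\ell=\lceil1/(h\log^5n)\rceil$. Define the affine function

$$F(x)=\tfrac14\int f^*(x')(1+x\cdot x')\,dP(x')\in\big[\tfrac1{4B^2},\tfrac B2\big].$$

Given functions $r_2,r_3,\dots$, put $\phi_0=-g$, $\phi_1=\Gamma F$, and $\phi_t=\gamma r_t$ for $t\ge2$. A local weight $w$ with sign $a$ has the reference trajectory

$$\bar w_0=w,\qquad \bar w_{t+1}=\bar w_t-a\,G[\phi_t\bar p](\bar w_t),\qquad G[\psi](w)=h^{2-D}\int_{A(w)}\psi\,\tilde x\,d\nu .$$

For a Gaussian $w$ and a uniform sign $a$, the mean output is

$$\bar f_t(x)=\sqrt m\,\mathbb E\big[a\,\sigma(\bar w_t\cdot\tilde x);\ w\text{ local}\big].$$

**Scalar recursion.** Near a point $x_0\in\mathbb S$, the normalized heights will follow a one-dimensional recursion. Let $|\mathbb S|$ be the area of $\mathbb S$, $V_D$ the volume of the unit ball of $\mathbb R^D$, and $\varphi$ the standard normal density. With $\rho$ the norm of a standard Gaussian vector in $\mathbb R^d$, put

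$$k_0=2^{q+1}V_D/|\mathbb S|,\qquad k_1=\frac{k_0}{4(q+1)}\,\mathbb E\big[\rho^{3D/(D-2)}\varphi(\rho)\big],\qquad \beta=k_0\,p(x_0).$$

For $a=\pm1$ and $s>0$, define

$$u_0^a(s)=s,\qquad u^a_{t+1}=u^a_t-a\,\alpha_t\,(u_t^a)_+^q,\qquad R_t=k_1\sum_a a\int_0^\infty(u_t^a)_+^{q+1}ds-f^*(x_0)\quad(t\ge2),\tag{6}$$

where $\alpha_0=-\beta f^*(x_0)$, $\alpha_1=\beta\Gamma F(x_0)$, and $\alpha_t=\gamma\beta R_t$ for $t\ge2$.

Put $i(-1)=1$ and $i(+1)=2$. The function $u^a_{i(a)}$ has exactly one positive zero $s_a$. This zero is simple, $s_a\asymp1$, and the function is negative beyond it. On $(0,s_a)$ we have $u^a_{i(a)}\asymp u_2^a\asymp s(s_a-s)$. We require $S\ge2s_a$ for all $a$, $x_0$ and $\Gamma$.

### B. Detailed Roadmap and Key Results

A cap of radius $\theta$ has height of order $\theta^2$, and the first step changes this height by about $h^{2-D}\theta^D$. The change exceeds the height when $\theta\gg h$. The first step therefore kills the large negative neurons. The second step has the opposite sign and kills the large positive ones.

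The survivors then move by amounts comparable to their heights, so their dynamics cannot be linearized. We first analyze the scalar recursion, then the reference dynamics, and finally compare GD with the reference.

**Lemma VI.1.** There are $c_0,C_0>0$, independent of $x_0$, $\Gamma$ and $\gamma$, such that for all small $\gamma$, $t\ge2$ and $0<s<s_a$,

$$|R_t|\le C_0(1-c_0\gamma)^{t-2},\qquad C_0^{-1}u_2^a(s)\le u_t^a(s)\le C_0u_2^a(s).$$

**Proposition VI.2.** There is a constant $\Lambda$, independent of $\gamma$, with the following property. For each small $\gamma$ and each $\Gamma\in[9B^3,\bar\Gamma]$, there are deterministic continuous functions $r_2,\dots,r_T$ such that

$$\|r_t\|_\infty\le Ce^{-ct},\qquad \|\bar f_t-g-r_t\|_\infty\le Ch^{q+2}\qquad(2\le t\le T),$$

and $|\bar w_t-w|\le\Lambda\delta_\rho$ for every local $w$, both signs, and all $t\le T$.

Let $I$ be the set of indices whose initial weight is local. For $j\in I$, write $h_j$, $\delta_j$ and $\bar w_j(t)$ for the quantities above. Let $\widehat A_j$ be the cap of radius $\Lambda'h_j$ around the initial center. By (4), we can choose the constant $\Lambda'$ so that $A(w')\subset\widehat A_j$ whenever $|w'-w_j(0)|\le(\Lambda+1)\delta_j$. Put

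$$\hat f_t(x)=m^{-1/2}\sum_{j\in I}a_j\sigma(\bar w_j(t)\cdot\tilde x),\qquad \Delta(v)=\log^3n\,\big(\sqrt{v/n}+1/n\big).$$

Since $n\asymp h^{-2D-1}$,

$$\Delta(v)=\widetilde O(h^{1/2})\,v\qquad\text{for }v\ge ch^{2D}.\tag{7}$$

To obtain uniformity in $\Gamma$, we build the reference only for $\Gamma$ in a grid of mesh $1/n$. We compare GD with the reference at the nearest grid point.

**Lemma VI.3.** With probability at least $1-n^{-1/4}$, the following hold for all grid points and all $t\le T$.

- **(E1)** For all $i,j$, we have $|\xi_i|\le\log n$, $h^3\le|w_j(0)|\le\log n$ and $\mathrm{ht}(w_j(0))\ne0$. Each $x_i$ activates a fraction $\frac12+\widetilde O(m^{-1/2})$ of the initial neurons. At least $m/8$ neurons have $a_j=1$ and a nonnegative initial bias.
- **(E2)** We have $\|g-f^*\|_{P_n}=\widetilde O(h^{d/2})$. For every cap $A$, affine function $l$, and $\phi\in\{1,f^*,\phi_t\}$,
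$$|(P_n-P)[\phi\,l\,1_A]|+|P_n[\xi\,l\,1_A]|\le\Delta(\nu(A))\sup_A|l| .$$
- **(E3)** We have $|I|\le Cmh^2$. Everywhere on $\mathbb S$, with $C_1$ independent of $\gamma$,
$$\frac\eta m\sum_{j\in I}h_j^D1_{\widehat A_j}\le C_1,\qquad \frac\eta m\sum_{j\in I}1_{\widehat A_j}\le C_1h^{-D}.$$
- **(E4)** We have $\|\hat f_t-\bar f_t\|_\infty=\widetilde O(h^{q+3})$.

The next two results hold on this event.

**Lemma VI.4.** We have $\|f_1/\eta-F\|_\infty=\widetilde O(h^{d/2})$. If $S$ is large enough, depending only on $d$ and $B$, then every neuron outside $I$ is dead at time $2$.

**Proposition VI.5.** If $\gamma$ is small enough, then $|w_j(t)-\bar w_j(t)|\le h^{1/4}\delta_j$ for all $j\in I$ and $t\le T$. For $2\le t\le T$ and $Q\in\{P,P_n\}$,

$$\|f_t-\hat f_t\|_Q=\widetilde O(h^{d/2}),\qquad \|f_t-\hat f_t\|_\infty=\widetilde O(h^{1/2}).$$

**Proof strategy.** Repeated smoothing of residuals is the classical idea of twicing and $L_2$ boosting [20]. It contracts only residuals that vary slowly on the scale $h$. The main difficulty is to show that the nonlinear dynamics creates no rough component larger than the statistical error.

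We do this by keeping the reference residual holomorphic on a complex neighborhood that shrinks slightly at each step. This device comes from abstract Cauchy–Kovalevskaya theory [21]. The comparison with independent reference particles follows the mean-field literature [22].

### C. Proofs of Theorem V.1 and Corollary V.2

**Proof of Theorem V.1.** Decompose

$$f_t-f^*=(f_t-\hat f_t)+(\hat f_t-\bar f_t)+(\bar f_t-g-r_t)+(g-f^*)+r_t .\tag{8}$$

The first four terms are $\widetilde O(h^{d/2})$ in both norms, by Proposition VI.5, Lemma VI.3, Proposition VI.2 and Lemma A.1. The last term is at most $Ce^{-ct}$. This proves (3).

The spike follows from Lemma VI.4. The statement about active sets follows from Lemma VI.4, (E3), and the inclusion $A(w_j(t))\subset\widehat A_j$. ∎

**Proof of Corollary V.2.** By (E2), $\|\nabla L(W(0))\|_F\le2B$, so the first step is not clipped.

By Lemma VI.4, every residual $f_1(x_i)-y_i$ lies in $[\eta/(5B^2),\,2B\eta/3]$. Hence $\|\nabla L(W(1))\|_F\le B\eta$. The proof of that lemma shows that the caps of positive neurons do not shrink in the first step. So the $m/8$ neurons in (E1) have caps of empirical mass at least $1/(3B)$. Their bias coordinates give $\|\nabla L(W(1))\|_F\ge\eta/(45B^3)$.

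The clipped second step is therefore a GD step with a rate in $[\Theta/B,\,45B^3\Theta]$. Theorem V.1 is uniform over this interval. For $t\ge2$, (8) gives $\|f_t\|_\infty\le C$, and all caps have empirical mass $\widetilde O(h^D)$. The gradient is then $o(1)$, so no further clipping occurs. ∎

### D. Proofs of the Key Results

Lemmas VI.1 and VI.3 are proved in Appendix B.

**Proof of Proposition VI.2.** Except in the final bound $Ce^{-ct}$, the constants in this proof do not depend on $\gamma$. The rate of $o(1)$ may.

*Step 1: complex coordinates.* Fix $x_0\in\mathbb S$ and rotate it to the last basis vector. Identify $z\in\mathbb C^D$ near $0$ with $\chi(z)=(z,\sqrt{1-z\cdot z})$, and put $\tilde\chi=(\chi,1)$. For $0\le k\le2T+3$, define

$$\mathbb B(k)=\{z\in\mathbb C^D:\ |z|<h\log^5n-k\,h\log^2n\}.$$

On $\mathbb B(0)$, the density of $\nu$ is holomorphic and equals $(1+o(1))/|\mathbb S|$. By Lemma A.1, the functions $g,\bar p,F$ differ there by $o(1)$ from $f^*(x_0),p(x_0),F(x_0)$.

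Fix $\rho$ and consider the initial weight $w=(\rho\chi(z),s\delta_\rho-\rho)$. Let $w'\in\mathbb C^{d+1}$ and $u\in\mathbb C$. Suppose that $s,w',u$ depend holomorphically on some parameters, including $z$, and are real at real parameters. Put $U=w'\cdot\tilde\chi(z)/\delta_\rho$. We say that $w'$ is *$\kappa$-close to $u$* if

$$|w'-w|\le C|s|\delta_\rho,\qquad ch|s|\le|u|\le C|s|\le C,\qquad |\arg u|<1,\qquad |U/u-1|\le\kappa .$$

Put $\theta=h_\rho\sqrt{2u}$, and let $z'-z=\pm\theta\zeta$ with $|\zeta|<3$. Writing $\chi=\chi(z)$ and $\chi'=\chi(z')$, we have

$$\begin{aligned}w'\cdot\tilde\chi(z')&=\delta_\rho U-\tfrac\rho2(\chi'-\chi)\cdot(\chi'-\chi)+O(|s|\delta_\rho|\theta|)\\&=\delta_\rho u\,\big(1-\zeta\cdot\zeta+O(\kappa)+o(1)\big).\end{aligned}\tag{9}$$

For the second line, the last coordinate of $\chi'-\chi$ is $o(|\theta|)$, and $|s\theta/u|\le Ch_\rho h^{-1/2}=o(1)$.

Let $\kappa$ be at most a small constant. At real parameters, the cap $A(w')$ is connected and contains $z$. By (9), it lies in the region $|\zeta|<2$.

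Let $\psi$ be bounded and holomorphic on $\mathbb B(k)$, and let $z\in\mathbb B(k+1)$. By Cauchy's estimate, $\psi$ varies by $o(\sup|\psi|)$ within distance $3|\theta|$ of $z$. Apply Lemma A.2 to the integral over $z'$. It shows that $G[\psi](w')$ extends holomorphically in the parameters, and

$$G[\psi](w')=\delta_\rho u^q\Big[\tfrac{k_0}2\,\psi(z)\,\tilde x_0+O(\kappa+o(1))\sup|\psi|\Big].\tag{10}$$

*Step 2: the survival boundary.* Let $U_t=\bar w_t\cdot\tilde\chi(z)/\delta_\rho$ and $i=i(a)$. Let $s$ range over the sector $\Sigma=\{0<|s|<2S,\ |\arg s|<1/(2q)\}$. Apply (10) with $u=s$. If $a=1$, apply it once more with $u=u_1^+(s)=s+|\alpha_0|s^q$. We find that $\bar w_i$ is holomorphic on $\mathbb B(i)\times\Sigma$, and

$$U_i(z,s)=u_i^a(s)+o(|s|),\qquad |\bar w_t-w|\le C|s|\delta_\rho\quad(t\le i).$$

By Cauchy's estimate, $\partial_sU_i=\partial_su_i^a+o(1)$ near $s_a$. By Rouché's theorem, $U_i$ has a unique zero $s_a(z,\rho)=s_a+o(1)$ near $s_a$, and this zero is holomorphic in $z$. For real $z$, it is real and is the only zero in $(0,S]$. It therefore defines a function on $\mathbb S$ that does not depend on the choice of $x_0$.

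Write $s=\tau s_a(z,\rho)$. Uniformly in $0<\tau<1$,

$$U_i=(1+o(1))\,u_i^a(\tau s_a).\tag{11}$$

For $\tau$ away from $1$, this follows from the estimate on $U_i$. Near $1$, it follows by integrating the estimate on $\partial_sU_i$ from the zero.

Call a local neuron *regular* if $\tau\le1-h$, and *marginal* otherwise. Define recursively on $\mathbb S$

$$r_t(x)=\sqrt m\,\mathbb E\big[a\,\sigma(\bar w_t\cdot\tilde x);\text{ regular}\big]-g(x).$$

For regular neurons, regard $\bar w_t$ as a function of $z$ with $(a,\rho,\tau)$ fixed, and abbreviate $u_t=u_t^a(\tau s_a)$. Lemma VI.1 gives $ch\tau\le u_t\le C\tau$. By (11), and one more use of (10) when $a=-1$, the weight $\bar w_2$ is $o(1)$-close to $u_2$ on $\mathbb B(4)$.

*Step 3: averaging over regular neurons.* Suppose the weights $w'$ of the regular neurons are $\kappa$-close to $u_t$ on $\mathbb B(k)$, for every $x_0$. Take a real point $z'\in\mathbb B(k+1)$. By (4), only centers within distance $O(h_\rho)$ can be active at $z'$. By Step 1, these centers have the form $z=z'+\theta\zeta$ with $|\zeta|<2$.

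In the variable $\tau$, the Gaussian law of the initial bias has density

$$\delta_\rho\, s_a(z,\rho)\,\varphi\big(\rho-\tau s_a(z,\rho)\delta_\rho\big)=(1+o(1))\,\delta_\rho s_a\varphi(\rho),$$

which is holomorphic in $z$. Also $\sqrt m\,\delta_\rho^2h_\rho^D=\rho^{3D/(D-2)}$.

Let $M$ be the measure on regular triples $(a,\rho,\tau)$ with density $\frac{k_0}4s_a\rho^{3D/(D-2)}\varphi(\rho)$. The base measure is counting measure in $a$, the law of $\rho$, and $d\tau$. The mass of $M$ is bounded.

Apply Lemma A.2 to the integral over $z$. For any $\Psi(z,z';a,\rho,\tau)$ holomorphic in $(z,z')$, the left side below extends holomorphically to $z'\in\mathbb B(k+1)$, and

$$\sqrt m\,\mathbb E\big[\delta_\rho\Psi\,1\{w'\cdot\tilde\chi(z')\ge0\};\text{ regular}\big]=\int u_t^q\Big[\langle\Psi\rangle+O(\kappa+o(1))\sup_{|\zeta|<3}|\Psi|\Big]dM .\tag{12}$$

Here $\langle\Psi\rangle$ is the mean over the real unit ball in $\zeta$.

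*Step 4: contraction.* Suppose that $\bar w_t$ is $\kappa_t$-close to $u_t$ on $\mathbb B(2t)$ for every $x_0$, with $\kappa_t$ small. Use (12) with $\Psi=a\,\bar w_t\cdot\tilde\chi(z')/\delta_\rho$. Since $\langle1-|\zeta|^2\rangle=1/(q+1)$, equation (9) shows that $r_t$ is holomorphic on $\mathbb B(2t+1)$, and

$$|r_t-R_t|\le C\kappa_t+o(1).\tag{13}$$

Let $N_t$ be the supremum of $|r_t|$ over this ball and over $x_0$. By (10), on $\mathbb B(2t+2)$,

$$\bar w_{t+1}-\bar w_t=-a\gamma\delta_\rho u_t^q\Big[\tfrac\beta2\,r_t(z)\,\tilde x_0+O(\kappa_t+o(1))N_t\Big].\tag{14}$$

Take the product with $\tilde\chi(z)$ and compare with (6). Using (13) for the first bound, and the sizes of the two increments for the second, we can choose $\kappa_{t+1}$ so that

$$\kappa_{t+1}\le C\kappa_t+o(1),\qquad \kappa_{t+1}\le\kappa_t+C\gamma\Big(N_t+\sup_{x_0}|R_t|\Big).\tag{15}$$

At real points, with $w^\lambda=\bar w_t+\lambda(\bar w_{t+1}-\bar w_t)$,

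$$r_{t+1}(x)-r_t(x)=\int_0^1\sqrt m\,\mathbb E\big[a(\bar w_{t+1}-\bar w_t)\cdot\tilde x\ 1\{w^\lambda\cdot\tilde x\ge0\};\text{ regular}\big]d\lambda .$$

The weight $w^\lambda$ is $(\kappa_t+CN_t)$-close to $u_t$. When $N_t$ is small, we may therefore apply (12), and the identity extends to $\mathbb B(2t+3)$. Insert (14) and use Cauchy's estimate $r_t(z)=r_t(z')+o(N_t)$. This yields

$$r_{t+1}=(1-\gamma\Lambda_t)\,r_t+\gamma\,O(\kappa_t+N_t+o(1))\,N_t,\qquad \Lambda_t=\beta\int u_t^{2q}\,dM .$$

By Lemma VI.1, $c_1\le\Lambda_t\le C$ for some $c_1>0$. Hence, for small $\gamma$, there is a constant $\kappa_*>0$ such that

$$\kappa_t,N_t\le\kappa_*\quad\Longrightarrow\quad N_{t+1}\le(1-c_1\gamma/2)N_t .\tag{16}$$

We now close the induction. Take a small constant $\kappa'>0$, and a time $t_1$ independent of $n$ with $C_0(1-c_0\gamma)^{t_1-2}\le\kappa'$.

For $t\le t_1$, the first bound in (15) gives $\kappa_t=o(1)$. Then (13) gives $N_t\le\sup_{x_0}|R_t|+o(1)$.

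For $t_1\le t\le T$, implication (16) and the second bound in (15) give inductively

$$N_t\le2\kappa'(1-c_1\gamma/2)^{t-t_1},\qquad \kappa_t\le C\kappa'+o(1).$$

Both are at most $\kappa_*$ if $\kappa'$ is small enough.

Throughout the induction, $\gamma\sum_tN_t\le C$. Summing (14) therefore maintains the displacement bound in the definition of closeness, with a constant independent of $\gamma$. This proves the claimed decay of $r_t$ and the displacement bound for regular neurons.

*Step 5: marginal neurons.* By (4), $\mathrm{ht}(\bar w_i)\le\delta_\rho(U_i+Ch_\rho^2)$, and $h_\rho^2=o(h)$. By Step 2, a marginal neuron is therefore dead at time $i$ unless $|s-s_a(\omega,\rho)|\le Ch$. In the remaining case its height is at most $Ch\delta_\rho$.

By (5), while its height is $O(h\delta_\rho)$, a step moves it by at most $C\|\phi_t\|_\infty h^q\delta_\rho$. Since $\sum_t\|\phi_t\|_\infty\le C$ and $q>1$, its height stays $O(h\delta_\rho)$. Its total further displacement is $o(\delta_\rho)$.

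By (4), such a neuron is active only within distance $Ch^{1/2}h_\rho$ of its center. Multiply the probability of the admissible biases, the measure of the admissible centers, and the height. This bounds the marginal contribution to $\bar f_t$ by

$$C\sqrt m\,\mathbb E\big[h\delta_\rho\cdot(h^{1/2}h_\rho)^D\cdot h\delta_\rho\big]\le Ch^{q+2}.\qquad∎$$

**Proof of Lemma VI.4.** After one step, a pair with initial weight $w$ has the weights $w\pm h^{2-D}P_n[y1_{A(w)}\tilde x]$. Use the inequality $|\sigma(z+z')-\sigma(z-z')-z'|\le|z|$ together with (E1) and (E2). Uniformly in $x$,

$$\frac{f_1(x)}\eta=\frac1{4n}\sum_iy_i(1+x\cdot x_i)+\widetilde O\big(m^{-1/2}+h^{D-2}\big)=F(x)+\widetilde O(h^{d/2}).$$

Here $D-2\ge d/2$ because $d\ge6$. In particular, since $\Gamma\ge9B^3$,

$$(\Gamma/\eta)\,(f_1(x_i)-y_i)\ge2B\qquad\text{for all }i.\tag{17}$$

Let $w$ be a non-local initial weight of positive height, and put $A=A(w)$. If its bias is nonnegative, then $\nu(A)\ge1/2$ and $\mathrm{ht}(w)\le2\log n$. Otherwise $\rho\ge|w|/\sqrt2$, so (E1) forces $s>S$, and $\nu(A)\ge cs^qh_\rho^D$. In both cases

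$$h^{2-D}\nu(A)\ge cS^{q-1}\,\mathrm{ht}(w),\qquad \nu(A)\ge ch^{2D}.\tag{18}$$

Fix $x\in\mathbb S$ and let $l(x')=1+x\cdot x'=|x+x'|^2/2$. We claim that $\int_Al\,d\nu\ge c\,\nu(A)\sup_Al$. To see this, let $R=\sup_{x'\in A}|x+x'|$, and let $\kappa$ be a small constant. If $A$ meets the ball of radius $\kappa R$ around $-x$, then $A$ has diameter at least $R/2$. So this ball contains at most half of the measure of $A$, which proves the claim.

By the claim, (E2) and (7),

$$\min\big\{P_n[y\,l\,1_A],\ P_n[(2B-y)\,l\,1_A]\big\}\ge c\,\nu(A)\sup_Al .\tag{19}$$

If $a=-1$, then $w(1)\cdot\tilde x=w\cdot\tilde x-h^{2-D}P_n[y\,l\,1_A]$.

If $a=1$, then (19) gives $A(w(1))\supset A$. Since $l\ge0$, (17) then gives

$$w(2)\cdot\tilde x\le w\cdot\tilde x-h^{2-D}P_n[(2B-y)\,l\,1_A].$$

For $x\notin A$, both expressions are negative by (19). For $x\in A$, we have $\sup_Al=2$, so they are negative by (18) and (19) once $S$ is large. ∎

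**Proof of Proposition VI.5.** For a family $e=(e_j)_{j\in I}$, put $\|e\|_*^2=\eta^{-1}\sum_j|e_j|^2$. Let $Q$ be a probability measure, and let the sets $V_j\subset\widehat A_j$ satisfy $Q(V_j)\le\varkappa h_j^D$. The Cauchy–Schwarz inequality and (E3) give

$$\Big\|m^{-1/2}\sum_j|e_j|1_{V_j}\Big\|_Q\le\sqrt{C_1\varkappa}\,\|e\|_*,\qquad \Big\|m^{-1/2}\sum_j|e_j|1_{V_j}\Big\|_\infty\le Ch^{-q}\|e\|_* .\tag{20}$$

For the first bound, use the weights $h_j^D$ in Cauchy–Schwarz. Its dual form is

$$\Big\|\Big(h^{2-D}\int_{V_j}|\phi|\,dQ\Big)_{j\in I}\Big\|_*\le\sqrt{C_1\varkappa}\,\|\phi\|_Q .\tag{21}$$

Let $e_j(t)=w_j(t)-\bar w_j(t)$ and $Z_t=\max_j|e_j(t)|/\delta_j$. We have $e(0)=0$. Assume inductively that $Z_{t'}\le h^{1/4}$ for all $t'\le t$. Then $A_j=A(w_j(t))$ and $\bar A_j=A(\bar w_j(t))$ lie in $\widehat A_j$.

Their symmetric difference lies in the band $\{|\bar w_j(t)\cdot\tilde x|\le\sqrt2|e_j(t)|\}$. This band is the difference of two caps of measure $O(h_j^D)$. By (5), (7) and (E2),

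$$\nu(A_j\triangle\bar A_j)\le Ch_j^D|e_j(t)|/\delta_j,\qquad P_n(A_j\triangle\bar A_j)\le Ch^{1/4}h_j^D,\qquad P_n(\widehat A_j)\le C_2h_j^D,\tag{22}$$

where $C_2$ is independent of $\gamma$.

Define $Je(x)=m^{-1/2}\sum_{j\in I}a_j1_{A_j}(x)\,e_j\cdot\tilde x$. Its adjoint for the norms $\|\cdot\|_*$ and $\|\cdot\|_{P_n}$ is

$$(J^*\phi)_j=a_jh^{2-D}P_n[\phi1_{A_j}\tilde x].$$

By (20), $\|J\|^2\le2C_1C_2$. Take $\gamma\le1/(2C_1C_2)$, so that $\mathrm{Id}-\gamma J^*J$ has norm at most one.

Put $\gamma_t=\gamma1\{t\ge2\}$, and define the function $\iota_t$ by

$$(\eta_t/\eta)(f_t-f^*)=\phi_t+\gamma_tJe(t)+\iota_t .$$

Then $\iota_0=g-f^*$. By Lemma VI.4 and the mesh of the grid, $\|\iota_1\|_\infty=\widetilde O(h^{d/2})$. For $t\ge2$, only the neurons in $I$ contribute to $f_t$, so

$$|f_t-\hat f_t-Je(t)|\le\sqrt{2/m}\,\sum_j|e_j(t)|\,1_{A_j\triangle\bar A_j}.$$

Combine this with (20), (22), (E2), (E4), Proposition VI.2 and Lemma A.1. In all cases we obtain

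$$\begin{aligned}\|\iota_t\|_{P_n}&\le\widetilde O(h^{d/2})+Ch^{1/8}\|e(t)\|_*,\\ \|\gamma_tJe(t)+\iota_t\|_\infty&\le\widetilde O(h^{1/2})+Ch^{-q}\|e(t)\|_* .\end{aligned}\tag{23}$$

Subtracting the reference update from (1) gives

$$e(t+1)=(\mathrm{Id}-\gamma_tJ^*J)e(t)-J^*\iota_t-X^{(1)}-X^{(2)}-X^{(3)},$$

where

$$\begin{aligned}X_j^{(1)}&=a_jh^{2-D}\big((P_n-P)[\phi_t1_{A_j}\tilde x]-(\eta_t/\eta)P_n[\xi1_{A_j}\tilde x]\big),\\ X_j^{(2)}&=a_jh^{2-D}\int_{A_j}\phi_t\,(p-\bar p)\,\tilde x\,d\nu,\\ X_j^{(3)}&=a_jh^{2-D}\int\phi_t\,\bar p\,(1_{A_j}-1_{\bar A_j})\,\tilde x\,d\nu .\end{aligned}$$

We bound these three terms.

- By (E2), $|X_j^{(1)}|\le Ch^{2-D}\Delta(Ch_j^D)$. This is both $\widetilde O(h^{1/2})\delta_j$ and $\widetilde O(h^{2+d/2})$. Since $|I|\le Cmh^2=C\eta h^{-4}$, we get $\|X^{(1)}\|_*=\widetilde O(h^{d/2})$.
- By Lemma A.1 and (21), $|X^{(2)}_j|=\widetilde O(h^{1/2})\delta_j$ and $\|X^{(2)}\|_*=\widetilde O(h^{d/2})$.
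- By (22), $|X_j^{(3)}|\le C\|\phi_t\|_\infty|e_j(t)|$.

Together with (23), these bounds give

$$\begin{aligned}\|e(t+1)\|_*&\le\big(1+C\|\phi_t\|_\infty+Ch^{1/8}\big)\|e(t)\|_*+\widetilde O(h^{d/2}),\\ Z_{t+1}&\le\big(1+C\|\phi_t\|_\infty\big)Z_t+Ch^{-q}\|e(t)\|_*+\widetilde O(h^{1/2}).\end{aligned}$$

Recall that $\sum_t\|\phi_t\|_\infty\le C$ and $T\le\log^2n$. The first recursion therefore gives $\|e(t')\|_*=\widetilde O(h^{d/2})$ for $t'\le t+1$. Since $d/2-q=1/2$, the second gives $Z_{t+1}=\widetilde O(h^{1/2})\le h^{1/4}$. This closes the induction.

The bounds on $f_t-\hat f_t$ now follow from (20) with $V_j=\widehat A_j$. ∎

## VII. Conclusion

For smooth positive covariate densities on the sphere, one loss spike reduces the stopping time of GD from polynomial to logarithmic in $n$. The risk remains minimax up to a logarithmic factor, and no Krylov method for the NTK achieves this. It is open whether the logarithmic factor can be removed, and which other covariate distributions admit such a speed-up.

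## Appendix A. Mathematical Tools

**Lemma A.1.** Let $\|f\|_{H^{d/2}}\le B$ and $g=\sum_{\ell\le\bar\ell}f^{(\ell)}$. Extend each $f^{(\ell)}$ to $\mathbb C^d$ as a homogeneous polynomial. Then $\|g-f\|_\nu=\widetilde O(h^{d/2})$. Moreover, $|g(z)-f(x)|=\widetilde O(h^{1/2})$ for all $x\in\mathbb S$ and $z\in\mathbb C^d$ with $|z-x|\le2h\log^5n$.

*Proof.* The first bound is immediate from the definition of the norm. The space of harmonics of degree $\ell$ has dimension $O((1+\ell)^{d-2})$, so $\|f^{(\ell)}\|_\infty\le C(1+\ell)^{d/2-1}\|f^{(\ell)}\|_\nu$. By Cauchy–Schwarz,

$$\sum_{\ell>\bar\ell}\|f^{(\ell)}\|_\infty\le C\bar\ell^{-1/2},\qquad \sum_{\ell\le\bar\ell}\ell\,\|f^{(\ell)}\|_\infty\le C\bar\ell^{1/2}.$$

Banach's theorem [23] states that a symmetric multilinear form on a real Hilbert space has the same norm as its homogeneous polynomial. Expand this form in the real and imaginary parts of $z-x$. For $\ell\le\bar\ell$, we get

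$$|f^{(\ell)}(z)-f^{(\ell)}(x)|\le\big((1+2|z-x|)^\ell-1\big)\|f^{(\ell)}\|_\infty\le C(\ell/\bar\ell)\|f^{(\ell)}\|_\infty .$$

Summing over $\ell$ proves the second bound. ∎

**Lemma A.2.** Let $\Phi(\zeta,\lambda)$ and $\Psi(\zeta,\lambda)$ be holomorphic for $\zeta\in\mathbb C^D$ with $|\zeta|<3$ and for $\lambda$ in a complex domain. Suppose that $\Phi$ is real at real arguments and that $|\Phi-(1-\zeta\cdot\zeta)|\le\kappa\le1/2$. Then the integral

$$\int_{\{\zeta\in\mathbb R^D:\ |\zeta|<3,\ \Phi\ge0\}}\Psi\,d\zeta$$

extends holomorphically from real $\lambda$ to the whole domain. The extension differs from the integral of $\Psi$ over the real unit ball by at most $C\kappa\sup_\zeta|\Psi(\zeta,\lambda)|$.

*Proof.* Fix a real unit vector $e$. By Rouché's theorem, $t\mapsto\Phi(te,\lambda)$ has exactly one zero $t(e,\lambda)$ in the disc $|t-1|<1/2$. This zero is holomorphic in $\lambda$ and satisfies $|t(e,\lambda)-1|\le\kappa$. For real $\lambda$, it is real and is the only zero in $[0,3)$. The required extension is

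$$\int_{|e|=1}\int_0^{t(e,\lambda)}\Psi(te,\lambda)\,t^{D-1}\,dt\,de .$$

Replacing the upper limit by $1$ gives the stated error. ∎

## Appendix B. Detailed Proofs

**Proof of Lemma VI.1.** If $R_2=0$, the recursion is stationary. Otherwise, choose the sign $a$ with $aR_2<0$. Assume inductively that $R_2,\dots,R_t$ have the same sign and nonincreasing absolute values. Assume also that $u^{\pm}_2,\dots,u^{\pm}_t$ are positive on $(0,s_\pm)$.

From time $2$ to time $t$, the function $u^a$ increases and $u^{-a}$ decreases. The inequality $aR_t<0$ therefore gives

$$\int_0^{s_a}(u_t^a)^{q+1}ds\le\int_0^{s_{-a}}(u_2^{-a})^{q+1}ds+B/k_1\le C .\tag{24}$$

We turn this into a uniform bound. In the variable $v=(u^a)^{1-q}$, a step with coefficient $\alpha$ is the map $v\mapsto v^q/(v+|\alpha|)^{q-1}$. Its derivative is $qz^{q-1}-(q-1)z^q\in[0,1]$, where $z=v/(v+|\alpha|)$. The map is thus increasing and 1-Lipschitz.

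Let $s_*$ maximize $u_2^a$. Then $s_*$ also maximizes $u_t^a$, and $v_t(s)\le v_t(s_*)+C|s-s_*|$ for $|s-s_*|\le c$. Since $v_t(s_*)\le v_2(s_*)\le C$, it follows that $u_t^a\ge c\,u_t^a(s_*)$ on an interval of length $c\,u_t^a(s_*)^{1-q}$. Now (24) gives $u_t^a(s_*)^2\le C$, with $C$ independent of $t$ and $\gamma$.

For small $\gamma$, we therefore have $u_{t+1}^\pm/u_t^\pm=1+O(\gamma|R_t|)\in[\frac12,2]$. By the mean value theorem,

$$R_{t+1}=(1-\gamma\lambda)R_t,\qquad \lambda\asymp\sum_\pm\int_0^{s_\pm}(u_t^\pm)^{2q}ds\asymp1 .$$

The lower bound on $\lambda$ uses $u_t^a\ge u_2^a$. For small $\gamma$, this closes the induction and gives the geometric decay. It also gives $\gamma\sum_t|R_t|\le C$, and hence the two-sided bound on $u_t^\pm/u_2^\pm$. ∎

**Proof of Lemma VI.3.** The probability that some $|w_j(0)|$ is below $h^3$ is at most

$$Cmh^{3(D+2)}=Ch^{D-2}\le Cn^{-3/11}.$$

The other parts of (E1) follow from sub-Gaussian tails and Hoeffding's inequality. These events, and all those below, can be given failure probability $n^{-3}$. This permits a union bound over the grid and over $t$.

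For (E2), first consider intersections $A$ of two caps. Rounding the parameters of the caps to mesh $n^{-2}$ gives $n^{O(1)}$ pairs of inner and outer approximations. The gap in each pair has measure $O(n^{-2})$. By Bernstein's inequality, each gap contains $O(\log n)$ sample points. For the approximating sets, the same inequality bounds the deviations by $C\log n\,(\sqrt{\nu(A)/n}+1/n)$.

Since $|\xi_i|\le\log n$ and the functions $\phi$ are deterministic and bounded, we get, uniformly in $A$,

$$|(P_n-P)[\phi1_A]|+|P_n[\xi1_A]|\le C\log^2n\,\big(\sqrt{\nu(A)/n}+1/n\big).$$

The level sets of an affine function are caps. Integrating over the levels of its positive and negative parts gives the inequality in (E2). The bound on $\|g-f^*\|_{P_n}$ follows from Bernstein's inequality and Lemma A.1.

For (E3), condition on $\rho$. A neuron is local with probability at most $S\delta_\rho$. Independently, its enclosing cap contains a given point with probability $O(h_\rho^D)$. The three quantities in (E3) therefore have means $O(mh^2)$, $O(1)$ and $O(h^{-D})$. Their summands are polynomially smaller than these bounds.

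Apply Bernstein's inequality to the independent pairs. Uniformity in $x$ follows by doubling the radii and using a net of mesh $ch^2$.

For (E4), $\hat f_t(x)$ is a sum over independent pairs with mean $\bar f_t(x)$. Its variance is at most $C\,\mathbb E[\delta_\rho^3h_\rho^D]\le Ch^{D+6}$, and each summand is $\widetilde O(h^2/\sqrt m)$. Both functions are $\widetilde O(\sqrt m)$-Lipschitz. Bernstein's inequality on a net of polynomial size completes the proof. ∎

**Proof of Theorem V.3.** We use the classical polynomial method for Krylov lower bounds [24]. Let $\mu_\ell$ and $c_*$ be as in Lemma C.1. Put $N=t+1$. For a large constant $A_0$ and $1\le k\le N$, define

$$\ell_k=\big\lceil A_0N^2(N/k)^{2/d}\big\rceil,\qquad \mu=c_*A_0^{-d}N^{-2d-2},\qquad \mathcal J_k=\mu k^2\Big[1-\frac1{8N^2},\,1+\frac1{8N^2}\Big].$$

By Lemma C.1, $\mu_{\ell_k}$ lies in the middle half of $\mathcal J_k$. These intervals are disjoint.

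Let $Y_k$ be a harmonic of degree $\ell_k$ with $\|Y_k\|_\nu=1$. Set

$$f^*=2+\sum_{k=1}^Nb_kY_k,\qquad b_k=\sqrt{\mu_{\ell_k}/N}\ge cN^{-d-3/2}.$$

The sum has $\mathcal H_K$ norm one, and $K(x,x)=1$. Hence $1\le f^*\le3$, and Assumption II.1 holds.

Let $\Pi_k$ be the spectral projector of $\mathbf K_n$ onto $\mathcal J_k$. Its rank is at most $2/\mu$, since $\mathrm{tr}\,\mathbf K_n=1$. Also $\|Y_k\|_\infty^2\le1/\mu_{\ell_k}$. Direct second-moment computations give

$$\begin{aligned}\mathbb E\|\mathbf K_nY_k-\mu_{\ell_k}Y_k\|_{P_n}^2+\mathbb E\big(P_n[f^*Y_k]-b_k\big)^2&\le C/n,\\ \mathbb E\|\Pi_k\xi\|_{P_n}^2+\mathbb E\big(\|Y_k\|_{P_n}^2-1\big)^2&\le C/(n\mu).\end{aligned}$$

Apply Markov's inequality for all $k$. Outside an event of probability $O(Nn^{-1/2})$, the first two deviations are at most $n^{-1/4}$, and the last two are at most $n^{-1/4}N^{d+1}$.

Since $d\ge6$, we have $N^{3d+11/2}=o(n^{1/4})$. It follows that

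$$\|(\mathrm{Id}-\Pi_k)Y_k\|_{P_n}\le CN^{2d+4}n^{-1/4}=o(b_k),\qquad \|\Pi_k\xi\|_{P_n}=o(b_k/N).$$

Pairing $\Pi_kf^*$ with $Y_k$ now shows that $\|\Pi_k\mathbf y\|_{P_n}\ge b_k/2$.

For $v\in\mathcal K_t$, we can write $\mathbf y-v=Q(\mathbf K_n)\mathbf y$, where $Q$ is a polynomial of degree at most $t$ with $Q(0)=1$. Apply $\Pi_k$ to this identity. There is then a point $\lambda_k\in\mathcal J_k$ with

$$|Q(\lambda_k)|\le2\|v-f^*\|_{P_n}/b_k+o(1/N).$$

For the exact nodes $\mu k^2$, the Lagrange weights at zero have absolute values

$$\prod_{i\ne k}\frac{i^2}{|i^2-k^2|}=\frac{2\,(N!)^2}{(N-k)!\,(N+k)!}\le2 .$$

Moving the nodes to $\lambda_k$ changes each factor by a ratio $1+O(1/N)$, so the weights stay bounded. Therefore

$$1=Q(0)\le C\sum_k|Q(\lambda_k)|\le CN^{d+5/2}\|v-f^*\|_{P_n}+o(1).$$

This proves the first inequality of the theorem. The second follows from $(2d+5)/(16d)<1/5$. ∎

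## Appendix C. The Eigenvalue Decay Rate

The following computation uses the endpoint expansion method of Bietti and Bach [25].

**Lemma C.1.** Let $\mu_\ell$ be the eigenvalue of the integral operator of $K$ on harmonics of degree $\ell$ in $L^2(\nu)$. Then $\mu_\ell>0$ for all $\ell$, and $\mu_\ell=c_*\ell^{-d}(1+O(1/\ell))$ for some $c_*>0$.

*Proof.* Put $u=x\cdot x'$. The kernel is a power series in $(1+u)/2$ with nonnegative coefficients, infinitely many of which are positive. So all its Taylor coefficients in $u$ are positive, which gives $\mu_\ell>0$.

We can also write $K=\frac{1+u}2-\sqrt{1-u}\;b(1-u)$. Here $b$ is analytic on the disc of radius $4$, and $b(0)=1/\pi$. By the Funk–Hecke and Rodrigues formulas, for non-integer $\alpha>0$ the kernel $(1-u)^\alpha$ has eigenvalues

$$c_{\alpha,d}\,\frac{\Gamma(\ell-\alpha)}{\Gamma(-\alpha)\,\Gamma(\ell+\alpha+D)}=\frac{c_{\alpha,d}}{\Gamma(-\alpha)}\,\ell^{-2\alpha-D}\,(1+O(1/\ell)),$$

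where $c_{\alpha,d}>0$ and $\Gamma(\cdot)$ is the gamma function.

Expand $b$ to order $2d$. The term with $\alpha=1/2$ gives the stated main term, and the other terms contribute $O(\ell^{-d-2})$. The remainder is of class $C^{2d}$. Applying the spherical Laplacian $d$ times shows that it contributes $O(\ell^{-2d})$. ∎
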